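\documentclass[onecolumn,pre,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Replica Symmetry without Perturbation and A Posteriori Reliability\\
of Community Detection in Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

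\begin{abstract}
We prove that Bayesian inference on sparse random graphs is replica symmetric at every parameter value, phase transitions included, with no pinning and no averaging over parameters. The edges are conditionally independent, their probabilities are at most a constant multiple of the density $\rho\to0$, and the mean degree is bounded below. The prior is otherwise arbitrary. When the expected number of edges is of order $m$, every normalized linear statistic of the edge probabilities, even one selected from the graph, has expected posterior variance $O(m^{-1/4}+\rho^{1/2})$. For a stochastic block model with $k$ communities of positive limiting proportions and affinely independent limiting affinity rows, the posterior consists of at most $k!$ pure states, and of one for generic proportions. The same variance bound is attained without a prior, by rerunning the algorithm that selected the statistic. For mean degree up to order $n^{1/7}$ the exponent $1/4$ is optimal over this class of models and statistics: with $T$ reruns, the minimax mean squared error is of exact order $1/T+m^{-1/4}$.
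\end{abstract}

\maketitle

\section{Introduction}
\label{sec_intro}

A community detection method returns a partition whether or not the graph has communities, so one would like to judge its output from the graph itself. Chen and Hero \cite{ChenHero} studied Newman's spectral modularity method \cite{Newman} on two communities with internal edge probabilities $p_1,p_2$ and external edge probability $p$. They located a phase transition at $p^*=\sqrt{p_1p_2}$. They then proposed to assess reliability \emph{a posteriori} by comparing empirical versions of $p$ and $p^*$, computed from the identified groups.

The difficulty with this proposal is that the same edges select the groups and measure them. Let $e_{12}$ be the number of edges between the groups and $e_{aa}$ twice the number inside group $a$. The modularity of the split equals $2(e_{11}e_{22}-e_{12}^2)/(e_{11}+2e_{12}+e_{22})^2$. Hence the densities $\widehat p=e_{12}/(\widehat n_1\widehat n_2)$ and $\widehat p_a=e_{aa}/\widehat n_a^2$, where $\widehat n_a$ are the group sizes, satisfy $\widehat p<\sqrt{\widehat p_1\widehat p_2}$ for every split of positive modularity. Graphs without communities have such splits \cite{Guimera}. This paper asks whether the graph determines the \emph{true} densities and the true accuracy of a partition selected from it, and to what precision. For a Bayesian the question is whether the posterior has macroscopic fluctuations, that is, whether it is replica symmetric.

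Let $G$ be a graph on $[n]=\{1,\ldots,n\}$ in which each of the $N=\binom n2$ pairs is an edge independently with probability $\bP_{ij}$. The matrix $\bP$ is symmetric with zero diagonal. For a density $\rho$ and a constant $L\ge3$ we assume
\begin{align}
\label{eqn_class}
\max_{i,j}\bP_{ij}\le L\rho,\qquad \sum_{i<j}\bP_{ij}\ge m:=N\rho,\qquad n\rho\ge 1/L,
\end{align}
and we put
\begin{align}
W=\bP/\rho,\qquad \eta=m^{-1/2}+\rho .
\end{align}
Thus $\eta\to0$ whenever $n\to\infty$ and $\rho\to0$, and $\eta$ is of order $n^{-1/2}$ at bounded mean degree. A \emph{prior} is any distribution on matrices satisfying (\ref{eqn_class}). No independence or symmetry is required of it. \emph{Replicas} are independent samples from the posterior given $G$.

The cavity analysis of the block model \cite{Decelle} rests on the principle that the posterior under the correct prior does not break replica symmetry \cite{Nishimori}. The general rigorous forms of this principle change the problem. They reveal a random number of labels \cite{Montanari,RaghavendraTan,CKPZ}, or add a side channel and average over its strength \cite{Barbier,BarbierPanchenko,DominguezMourrat}. Such changes preserve the limiting free energy, but they do not describe the original posterior at a specified parameter value. Results for unperturbed models need additional information. Examples are models below the condensation threshold \cite{Charting}, the symmetric two-community model \cite{MNS,YuPolyanskiy}, and Gaussian models at points where the limiting free energy is differentiable \cite{ChenIssa}. Any measure on labelings can be split into approximately pure states \cite{BapstCO}, but the number of states grows as the error decreases.

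On the statistical side, Ancell, Witten and Kessler \cite{Ancell} give inference for communities selected from a randomized copy of the graph, and Auerbach, Auerbach and McKenzie \cite{Auerbach} give intervals that hold simultaneously for all large groups. Gastpar et al.\ \cite{Gastpar} ask when the loss of a learning algorithm can be estimated from its training sample. They relate this to a conditional variance, prove it possible for stable algorithms, and prove it impossible for certain algorithms at a fixed sample size. See also \cite{Feldman}.

The present results need no perturbation of the posterior, no regularity of a free energy and no stability of an algorithm. Theorem~\ref{thm_rs} bounds the posterior covariance for every prior on (\ref{eqn_class}). Theorem~\ref{thm_sbm} shows that a nondegenerate sparse block model has at most $k!$ pure states, the number of permutations of its labels. Theorem~\ref{thm_est} gives an estimator that uses no prior. Theorem~\ref{thm_lower} shows that the rates in Theorem~\ref{thm_rs} (for edge probabilities) and Theorem~\ref{thm_est} are optimal when $\rho\le m^{-3/4}$.

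The upper bounds use the fact that a few missing edges are hidden by the fluctuation of the total number of edges. The same fact underlies the finite-size scaling bound of \cite{CCFS} and sample amplification \cite{Axelrod}. We combine it with the variance decrement behind the pinning lemma and with the analysis of online least squares in \cite{CLW}.

\section{Replica Symmetry Analysis}
\label{sec_rs}

To reach the node labels we need products of edge probabilities along trees. Fix a tree $F$ with vertex set $[v]$, $v\ge2$. For $x\in[n]^v$ define
\begin{align}
W^F(x)=\prod_{\{a,b\}\in F}W_{x_ax_b}
\end{align}
if the entries of $x$ are distinct, and $W^F(x)=0$ otherwise. When $F$ is a single edge, $W^F=W$. Functions on $[n]^v$ carry the inner product $\ip fg=n^{-v}\sum_xf(x)g(x)$ and its norm. A kernel $\Gamma$ acts by $(\Gamma f)(x)=n^{-v}\sum_y\Gamma(x,y)f(y)$, and $\|\Gamma\|_\HS^2=n^{-2v}\sum_{x,y}\Gamma(x,y)^2$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $L$ and $F$, and $n$ is sufficiently large.

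Let $t=\ip{\bone}{W^F}$ and $w=W^F/t$. Let $\mu$ be the distribution on $[n]^v$ whose density with respect to the uniform distribution is $w$. A \emph{copy} of $F$ in $G$ is a tuple of distinct nodes that maps every edge of $F$ to an edge of $G$. Let $N_F$ be the number of copies and $\widehat t=N_F/(n^v\rho^{v-1})$.

We \emph{extract} a copy by choosing it uniformly at random, calling it $X$, and deleting its edges to obtain a graph $G^-$. If there is no copy, $X$ is an arbitrary tuple of distinct nodes. Extraction does not use $\bP$. The next lemma says that it produces a fresh observation at almost no cost.

\begin{lemma}
\label{lem_extract}
Fix $\bP$ satisfying (\ref{eqn_class}). Then $c\le t\le C$ and $\E(\widehat t-t)^2\le C/m$. If $X'\sim\mu$ is independent of $G$, the total variation distance between the laws of $(G^-,X)$ and $(G,X')$ is at most $C\eta$.
\end{lemma}

The proof is given in Appendix~\ref{app_extract}. Below, an object is \emph{selected from $G$} if it is a function of $G$ and of randomness independent of everything else.

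\begin{theorem}
\label{thm_rs}
Let $\bP$ have any prior on (\ref{eqn_class}), let $F$ be a fixed tree, and let $\bC_F(x,y)=\Cov(W^F(x),W^F(y)\mid G)$. Then
\begin{align}
\label{eqn_HS}
\E\|\bC_F\|_\HS^2\le C\eta .
\end{align}
Consequently, every $f$ selected from $G$ with $\|f\|\le1$ satisfies
\begin{align}
\label{eqn_var}
\E\Var\big(\ip f{W^F}\mid G,f\big)\le C\sqrt\eta ,
\end{align}
and the overlap of two replicas $W_1,W_2$ satisfies $\E\Var(\ip{W_1^F}{W_2^F}\mid G)\le C\sqrt\eta$.
\end{theorem}

\begin{proof}
Given $\bP$, draw $X'\sim\mu$ independently of $G$. Let $\widehat w=\E[w\mid G]$ and $\psi(G,X')=\E[w\mid G,X']$, and set $\psi=0$ at arguments of probability zero. All entries of $w$, $\widehat w$ and $\psi$ lie in $[0,C]$.

The estimator $\psi(G^-,X)$ is selected from $G$, so it cannot improve on the posterior mean $\widehat w$. Applying Lemma~\ref{lem_extract} for each $\bP$ gives
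\begin{align}
\E\|w-\widehat w\|^2\le\E\|w-\psi(G^-,X)\|^2\le\E\|w-\psi(G,X')\|^2+C\eta .
\end{align}
By orthogonality of conditional expectations,
\begin{align}
\label{eqn_gain}
\E\|\psi(G,X')-\widehat w\|^2\le C\eta .
\end{align}

Let $\Gamma$ be the posterior covariance kernel of $w$. Given $G$, the tuple $X'$ has density $\widehat w$. If $\widehat w(x)>0$, Bayes' rule gives
\begin{align}
\psi(G,x)=\frac{\E[w(x)\,w\mid G]}{\widehat w(x)}=\widehat w+\frac{\Gamma(\cdot,x)}{\widehat w(x)} .
\end{align}
If $\widehat w(x)=0$, then $\Gamma(\cdot,x)=0$. The left side of (\ref{eqn_gain}) therefore equals
\begin{align}
\E\,n^{-v}\sum_{x:\,\widehat w(x)>0}\frac{\|\Gamma(\cdot,x)\|^2}{\widehat w(x)}\ge c\,\E\|\Gamma\|_\HS^2 .
\end{align}
Hence $\E\|\Gamma\|_\HS^2\le C\eta$.

To restore the normalization, write $W^F=\bar t\,w+(t-\bar t)w$ with $\bar t=\E[t\mid G]$. Then $0\preceq\bC_F\preceq2\bar t^{\,2}\Gamma+2\Gamma'$, where $\Gamma'$ is the posterior covariance of $(t-\bar t)w$. We have $\|\Gamma'\|_\HS\le\tr\Gamma'\le C\Var(t\mid G)$. This variance is bounded, and its mean is at most $\E(\widehat t-t)^2\le C/m$. The Hilbert--Schmidt norm is monotone on positive semidefinite operators, so (\ref{eqn_HS}) follows.

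The variance in (\ref{eqn_var}) is $\ip f{\bC_Ff}\le\|\bC_F\|_\HS$. The posterior variance of the overlap is $\|\bC_F\|_\HS^2+2\ip h{\bC_Fh}$, where $h=\E[W^F\mid G]$ has bounded norm. Both remaining claims follow from Jensen's inequality.
\end{proof}

The concentration in Theorem~\ref{thm_rs} is conditional on $G$. Near a discontinuous transition, different graphs drawn from one model may lie in different phases. The theorem says that a single graph rarely leaves the phase undecided.

We now turn to the stochastic block model. Let $\sigma\in[k]^n$ be the labels, with $k\ge2$ fixed, let $n_a$ be the size of community $a$, and let
\begin{align}
\label{eqn_sbm}
\bP_{ij}=\rho\,\Omega^{(n)}_{\sigma_i\sigma_j}\quad(i\ne j).
\end{align}
A labeling $z\in[q]^n$ has the $k\times q$ confusion matrix
\begin{align}
\bR_{ab}=\frac{|\{i:\sigma_i=a,\ z_i=b\}|}{n_a}.
\end{align}
Given limiting proportions $\pi_1,\ldots,\pi_k$, we forget the names of the communities by passing to the measure
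\begin{align}
\Lambda(\bR)=\sum_{a=1}^k\pi_a\,\delta_{\bR_a},
\end{align}
where $\bR_a$ is row $a$ of $\bR$. We call $\pi$ \emph{generic} if its $2^k$ subset sums are distinct.

\begin{theorem}
\label{thm_sbm}
In (\ref{eqn_sbm}) let $\rho\to0$ and $\liminf n\rho>0$. Let $(\sigma,\Omega^{(n)})$ have any joint law such that $n_a/n\to\pi_a>0$ and $\Omega^{(n)}\to\Omega$ in probability. Here $\pi$ and $\Omega$ are deterministic, and the rows of $\Omega$ are affinely independent.

(a) Fix $q$ and let $z\in[q]^n$ be selected from $G$. If $\Phi$ is a continuous function on $k\times q$ stochastic matrices that depends on $\bR$ only through $\Lambda(\bR)$, then $\E\Var(\Phi(\bR)\mid G,z)\to0$.

(b) There is a partition of $[k]^n$ into at most $k!$ sets, depending on $G$, such that the set $\cS$ containing $\sigma$ satisfies
\begin{align}
\label{eqn_pure}
\E\,\frac1{n^2}\sum_{i,j}\sum_{a,b}\Cov\big(\bone_{\{\sigma_i=a\}},\bone_{\{\sigma_j=b\}}\mid G,\cS\big)^2\to0 .
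\end{align}
If $\pi$ is generic, one set suffices.
\end{theorem}

The sets in (b) are the pure states. Part (a) applies to the empirical mutual information $I(\sigma;z)$, which is such a function $\Phi$ up to $o(1)$. Taking $z$ to be a replica and using the symmetry of $I$, we obtain $I(\sigma^1;\sigma^2)-I(\sigma^3;\sigma^4)\to0$ in probability for four replicas. So this label-invariant overlap takes a single value under the posterior.

Part (a) also applies to the fraction of correctly identified nodes, maximized over matchings of the labels, when $\pi$ is generic or uniform. For $k=2$ one of these two cases always holds. Affine independence then says only that the limits of $p_1/\rho$, $p_2/\rho$ and $p/\rho$ are not all equal. In this sparse version of the model of \cite{ChenHero}, the detectability achieved by any method is therefore asymptotically a function of the model, the graph and the returned partition. This holds for every positive limiting size ratio, on both sides of $p^*$ and at $p^*$. Nothing need be known about how the partition was found. The main case of interest is bounded mean degree, where a positive fraction of the labels remains uncertain.

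\begin{proof}[Proof of Theorem~\ref{thm_sbm}(a)]
Choose a deterministic sequence tending to zero slowly enough that it bounds all $|n_a/n-\pi_a|$ and $|\Omega^{(n)}_{ab}-\Omega_{ab}|$ with probability $1-o(1)$. Conditioning the prior on this event changes the posterior by $o(1)$ in expected total variation, which affects neither (a) nor (b). We assume the event from now on. Since $\pi^T\Omega\pi>0$, condition (\ref{eqn_class}) holds after rescaling $\rho$ and $\Omega$ by constants. In this proof constants may depend on the model.

Let $\bM$ be the operator on $\mathbb R^n$ with $(\bM u)_i=n^{-1}\sum_j\Omega^{(n)}_{\sigma_i\sigma_j}u_j$. Let $\Pi$ replace a vector by its average within each community, and let $\bJ$ replace it by its overall average. Set
\begin{align}
\bD=(\bI-\bJ)\bM^2(\bI-\bJ).
\end{align}
A vector $u$ in the range of $\Pi-\bJ$ has community values $u_b$ with $\sum_bn_bu_b=0$. The vector $\bM u$ has community values $\sum_b\Omega^{(n)}_{ab}n_bu_b/n$. Affine independence therefore gives $\|\bM u\|\ge c\|u\|$. Thus the symmetric operator $\bD$ has spectrum in $[c,C]$ on the range of $\Pi-\bJ$, and it vanishes on the orthogonal complement.

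Given $\epsilon>0$, choose a polynomial $g$ with $g(0)=0$ and $|g-1|\le\epsilon$ on $[c,C]$. Let $z^b$ be the indicator vector of $\{i:z_i=b\}$. The vector $\Pi z^b-\bJ z^b-g(\bD)z^b$ has norm at most $\epsilon$ and is constant on communities, so its entries are $O(\epsilon)$. Also $(\Pi z^b)_i=\bR_{\sigma_ib}$. For any fixed monomial $\varphi$ in $q$ variables, it follows that
\begin{align}
\label{eqn_moment}
\int\varphi\,d\Lambda(\bR)=\frac1n\sum_i\varphi\Big(\big((\bJ z^b+g(\bD)z^b)_i\big)_{b\le q}\Big)+O(\epsilon)+o(1).
\end{align}

Expand $g(\bD)$ and use $\bJ u=\ip\bone u\bone$. The main term in (\ref{eqn_moment}) becomes a fixed polynomial in finitely many bounded averages
\begin{align}
\label{eqn_spider}
\frac1n\sum_i\prod_l(\bM^{j_l}u^l)_i,\qquad u^l\in\{\bone,z^1,\ldots,z^q\},\quad j_l\ge0 .
\end{align}
If every $j_l$ is zero, this average is determined by $z$. Otherwise let $F$ consist of paths of lengths $j_l$ joined at a common endpoint. Let $f$ be the product of the $u^l$, each evaluated at the far end of its path. Then (\ref{eqn_spider}) equals $\ip f{W^F}+O(1/n)$, the error coming from tuples with a repeated node.

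Each such $f$ is determined by $z$ and has $|f|\le1$. By Theorem~\ref{thm_rs}, the expected variance of (\ref{eqn_spider}) given $(G,z)$ tends to zero. A polynomial is Lipschitz on bounded sets. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\E\Var(\int\varphi\,d\Lambda(\bR)\mid G,z)\to0$.

Enumerate the monomials as $\varphi_1,\varphi_2,\ldots$. The metric $d(\Lambda,\Lambda')=\sum_j2^{-j}|\int\varphi_j\,d(\Lambda-\Lambda')|$ induces weak convergence of probability measures on the simplex. If $\bR'$ is the confusion matrix of the same $z$ against an independent replica, we have shown that
\begin{align}
\label{eqn_Lambda}
\E\,d\big(\Lambda(\bR),\Lambda(\bR')\big)\to0 .
\end{align}
The stochastic matrices form a compact set and $\Lambda$ is continuous. Hence $\Phi(\bR)$ is a uniformly continuous function of $\Lambda(\bR)$, and (a) follows.
\end{proof}

Part (b) is deduced from (\ref{eqn_Lambda}) in Appendix~\ref{app_pure}.

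\section{Performance Evaluation}
\label{sec_perf}

\subsection{Empirical Estimator without a Prior}

The posterior requires a prior and may be hard to compute. Both difficulties can be avoided when the method under evaluation can be run again. In this section $F$ is a single edge and $\bP$ is fixed and unknown.

An \emph{algorithm} $\cA$ is any randomized map from graphs on $[n]$ to matrices $f$ with $\|f\|\le1$. It may depend on $\bP$, for example through node attributes. Separate calls use independent randomness. We are given $G$ and the output $f=\cA(G)$, and we wish to estimate
\begin{align}
\label{eqn_target}
\ip fW=\frac1{n^2\rho}\sum_{i,j}f_{ij}\bP_{ij}.
\end{align}
If $f$ indicates the pairs within or between identified groups, (\ref{eqn_target}) gives the true counterparts of $\widehat p_1$, $\widehat p_2$ and $\widehat p$ up to known factors. If $\mathbf y$ is the leading modularity eigenvector, of unit Euclidean length, then $f=n\mathbf y\mathbf y^T$ gives $\mathbf y^T\bP\mathbf y/(n\rho)$.

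Let $K=\lceil\eta^{-1/2}\rceil$. We define randomized maps $V_s$ from graphs to matrices, starting from the constant matrix $V_0=\bone$. To compute $V_{s+1}(G)$, extract $K$ edges $X_1,\ldots,X_K$ one after another, and call the remaining graph $G'$. Compute $V=V_s(G')$ and $f'=\cA(G')$, and set
\begin{align}
\label{eqn_update}
V_{s+1}(G)=\operatorname{clip}\Big(V+\big(y-\ip{f'}V\big)f'\Big),\qquad y=\frac1K\sum_{l=1}^Kf'(X_l).
\end{align}
Here $\operatorname{clip}$ truncates each entry to $[0,2L]$. Given a budget $T\ge1$, draw $\tau$ uniformly from $\{0,\ldots,T-1\}$ and report
\begin{align}
\label{eqn_est}
\widehat Q=\widehat t\,\ip f{V_\tau(G)}.
\end{align}
This takes fewer than $T$ calls to $\cA$ and $O(Tn^2)$ further arithmetic operations. The only model quantities it uses are $\rho$ and $L$.

\begin{theorem}
\label{thm_est}
For every $\bP$ satisfying (\ref{eqn_class}), every algorithm $\cA$ and every $T\ge1$,
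\begin{align}
\E\big(\widehat Q-\ip fW\big)^2\le C\Big(\frac1T+\sqrt\eta\Big).
\end{align}
\end{theorem}

\begin{proof}
For a single edge $t\ge(n-1)/n$, so the entries of $w$ lie in $[0,2L]$. Define
\begin{align}
D_s=\E\|w-V_s(G)\|^2,\qquad e_s=\E\ip{\cA(G)}{w-V_s(G)}^2 .
\end{align}
Applying Lemma~\ref{lem_extract} $K$ times shows that the law of $(G',X_1,\ldots,X_K)$ is within $CK\eta$ of the product of the law of $G$ and $\mu^{\otimes K}$. Since $\|w-V_{s+1}\|^2\le4L^2$, we may compute $D_{s+1}$ under this product law at a cost of $CK\eta$.

Put $a=\ip{f'}{w-V}$ and $\xi=y-\ip{f'}w$. Truncation does not increase the distance to $w$, and $\|f'\|\le1$. Therefore
\begin{align}
\|w-V_{s+1}\|^2\le\|w-V\|^2-2a(a+\xi)+(a+\xi)^2=\|w-V\|^2-a^2+\xi^2 .
\end{align}
Under the product law, $\E\|w-V\|^2=D_s$ and $\E a^2=e_s$. Given $f'$, the quantity $y$ is an average of $K$ independent terms with mean $\ip{f'}w$ and second moment at most $2L$. So $\E\xi^2\le2L/K$, and
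\begin{align}
e_s\le D_s-D_{s+1}+2L/K+CK\eta .
\end{align}
Averaging over $0\le s<T$ gives $\E\ip f{w-V_\tau(G)}^2\le4L^2/T+C\sqrt\eta$. Finally,
\begin{align}
\widehat Q-\ip fW=(\widehat t-t)\ip f{V_\tau}+t\ip f{V_\tau-w}.
\end{align}
The first term has second moment at most $C/m$ by Lemma~\ref{lem_extract}, and $t\le L$.
\end{proof}

\subsection{Optimality of the Rate}

Let $\mathcal R(T)$ be the minimax mean squared error for estimating (\ref{eqn_target}). The maximum is over all algorithms and all $\bP$ satisfying (\ref{eqn_class}). The minimum is over estimators that see $G$ and $f=\cA(G)$ and make at most $T$ further calls to $\cA$, on adaptively chosen graphs. Their computation is unrestricted.

\begin{theorem}
\label{thm_lower}
Assume $n\rho\ge1/L$ and $\rho\le m^{-3/4}$, which allows mean degrees up to order $n^{1/7}$.

(a) There are a prior on (\ref{eqn_class}) and a deterministic function $f=f(G)$ with $\|f\|\le1$ such that
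\begin{align}
\label{eqn_lower}
\E\Var\big(\ip fW\mid G\big)\ge c\,m^{-1/4}.
\end{align}
In particular, both (\ref{eqn_HS}) and (\ref{eqn_var}) are sharp up to constants when $F$ is a single edge.

(b) For every $T\ge1$,
\begin{align}
\label{eqn_minimax}
c\Big(\frac1T+m^{-1/4}\Big)\le\mathcal R(T)\le C\Big(\frac1T+m^{-1/4}\Big).
\end{align}
\end{theorem}

Part (a) is proved in Appendix~\ref{app_lower} and part (b) in Appendix~\ref{app_calls}. A statistic fixed in advance can be estimated with error $O(m^{-1/2})$ by substituting the adjacency matrix for $\bP$. For a statistic selected from the graph, the best error that can be guaranteed is of order $m^{-1/8}$. About $m^{1/4}$ reruns are necessary and sufficient to reach it.

The construction in (a) explains the exponent. The prior forbids $r$ sets of pairs, each of relative size about $1/r$ and each drawn from a long list of candidates. Observed edges eliminate false candidates. A given list has a bounded number of surviving false candidates, at least one, over a range of about $r$ values of the edge count. With staggered list lengths, the $r$ lists cover about $r^2$ values. When $r^2$ matches the fluctuation $\sqrt m$ of the edge count, some list is undecided with constant probability. That list contributes a posterior variance of order $1/r=m^{-1/4}$.

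\section{Conclusion}

For sparse graphs satisfying (\ref{eqn_class}), the posterior overlap concentrates under every prior, without perturbation. Nondegenerate block models have at most $k!$ pure states at every parameter value. The true value of a normalized linear statistic selected from the graph can be estimated a posteriori, either from a prior or by rerunning the algorithm. For mean degrees up to order $n^{1/7}$, the optimal worst-case mean squared error is of order $m^{-1/4}$.

The lower bounds use general sets of node pairs and statistics bounded in mean square. We have not determined the optimal exponent for statistics with bounded entries, or for a fixed block model. Theorem~\ref{thm_sbm} does not provide an efficient way to compute the pure states.

\appendix

\section{Proof of Lemma~\ref{lem_extract}}
\label{app_extract}

Clearly $t\le L^{v-1}$. Sidorenko's inequality for trees \cite{Sidorenko} states that every nonnegative symmetric matrix $W$ satisfies
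\begin{align}
n^{-v}\sum_{x\in[n]^v}\prod_{\{a,b\}\in F}W_{x_ax_b}\ge\Big(n^{-2}\sum_{i,j}W_{ij}\Big)^{v-1}.
\end{align}
By (\ref{eqn_class}) the right side is at least $(1-1/n)^{v-1}$. Tuples with a repeated node contribute $O(1/n)$ to the left side. Hence $t\ge c$.

Let $M=\E N_F=t\,n^v\rho^{v-1}$. Two potential copies are independent unless they share an edge. If they share $j\ge1$ edges, those edges form a forest, so the copies share at least $j+1$ nodes. Using $n\rho\ge1/L$, we obtain
\begin{align}
\label{eqn_count}
\frac{\Var N_F}{M^2}\le\frac C{M^2}\sum_{j=1}^{v-1}n^{2v-j-1}\rho^{2(v-1)-j}\le\frac Cn\sum_{j=1}^{v-1}(n\rho)^{-j}\le\frac Cm .
\end{align}
This proves the bound on $\widehat t-t$.

Let $G\cup X'$ be the graph obtained by adding the edges of $X'$ to $G$. Since edges are independent, adding a given set of edges has the same effect as conditioning on their presence. For a graph $g$ and a copy $x$ in $g$, this gives
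\begin{align}
\Pr(G\cup X'=g,\ X'=x)=\frac{\Pr(G=g)}M,\qquad
\Pr(G=g,\ X=x)=\frac{\Pr(G=g)}{N_F(g)} .
\end{align}
Sum the absolute differences over $(g,x)$, including the graphs with no copy. The $\ell^1$ distance between the laws of $(G\cup X',X')$ and $(G,X)$ equals $\E|N_F/M-1|$. By (\ref{eqn_count}) this is at most $Cm^{-1/2}$.

Now delete the edges of the marked tuple in both pairs. The pair $(G,X)$ becomes $(G^-,X)$. The pair $(G\cup X',X')$ becomes $(G,X')$ unless $X'$ shares an edge with $G$, which has probability at most $(v-1)L\rho$. The total variation distance is therefore at most $C\eta$. \qed

\section{Proof of Theorem~\ref{thm_sbm}(b)}
\label{app_pure}

We keep the conditioning made in the proof of (a). Measure the distance between stochastic matrices by the largest $\ell^1$ distance between corresponding rows.

\emph{Step 1: preimages of $\Lambda$.} Fix a measure $\Lambda_0$ and an ordering of its atoms. Given $\bR$ with $\Lambda(\bR)=\Lambda_0$, list first the labels whose row is the first atom, then those whose row is the second atom, and so on. Since every $\pi_a$ is positive, this list and the masses of the atoms determine $\bR$. Hence $\Lambda_0$ has at most $k!$ preimages. If $\pi$ is generic, the mass of an atom determines its set of labels, so there is at most one preimage. Put $\kappa=1$ in the generic case and $\kappa=k!$ otherwise.

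For every $q$ and $\epsilon>0$ there is $\delta>0$ such that, for every $\bR^*$, the set
\begin{align}
\label{eqn_near}
\{\bR:d(\Lambda(\bR),\Lambda(\bR^*))\le\delta\}
\end{align}
is covered by $\kappa$ sets of diameter at most $\epsilon$. Indeed, by compactness each $\Lambda_0$ in the image has a radius $\delta_0>0$ such that $d(\Lambda(\bR),\Lambda_0)\le2\delta_0$ places $\bR$ within $\epsilon/2$ of a preimage of $\Lambda_0$. Cover the image by finitely many of the open balls with these centers and radii $\delta_0$, and let $\delta$ be the smallest radius.

\emph{Step 2: a labeling that captures the posterior fluctuations.} This step is a spectral form of weak regularity \cite{FriezeKannan}. Encode $\sigma$ by $\chi(i,a)=\bone_{\{\sigma_i=a\}}$. This is a unit vector for the inner product $n^{-1}\sum_{i,a}$. The operator $\Sigma=\E[\chi\otimes\chi\mid G]$ is positive semidefinite with trace one, so it has at most $1/\epsilon$ eigenvalues above $\epsilon$. A unit eigenvector $u$ with eigenvalue $\lambda>\epsilon$ satisfies
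\begin{align}
|u(i,a)|=\lambda^{-1}\big|\E[\chi(i,a)\ip\chi u\mid G]\big|\le1/\epsilon .
\end{align}
Take an orthonormal family of eigenvectors for these eigenvalues and round their entries to multiples of $\epsilon/\sqrt k$. Let $z_i$ record all the rounded entries at node $i$. Then $z$ is a function of $G$ with at most $q=q(\epsilon,k)$ labels.

Let $\bH$ be the orthogonal projection that averages over the nodes in each group of $z$, separately for each $a$. Each of the chosen eigenvectors has $\|(\bI-\bH)u\|\le\epsilon$. For $\epsilon\le1$ it follows that
\begin{align}
\label{eqn_resid}
\|(\bI-\bH)\Sigma(\bI-\bH)\|_\op\le\epsilon+\epsilon^2\le2\epsilon .
\end{align}

\emph{Step 3: the states.} Apply (\ref{eqn_Lambda}) to this $z$. There is a matrix $\bR^*$, depending only on $G$, such that $\bR$ lies in (\ref{eqn_near}) with probability $1-o(1)$. Assign each labeling to the first of the $\kappa$ covering sets that contains its confusion matrix. Assign all remaining labelings to the first set. This defines the partition of $[k]^n$.

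Let $O_{ab}=n_a\bR_{ab}/n$, and let $\zeta_b=\sum_aO_{ab}$ be the relative size of group $b$ of $z$. Consider two labelings in the support of the prior whose confusion matrices lie in the same covering set. Since $0\le O_{ab},O'_{ab}\le\zeta_b$,
\begin{align}
\|\bH\chi-\bH\chi'\|^2=\sum_{a,\,b:\,\zeta_b>0}\frac{(O_{ab}-O'_{ab})^2}{\zeta_b}\le\sum_{a,b}|O_{ab}-O'_{ab}|\le\epsilon+o(1).
\end{align}
Therefore $\E\tr\Cov(\bH\chi\mid G,\cS)\le\epsilon+o(1)$. Moreover, each set $S$ of the partition satisfies
\begin{align}
\Pr(\sigma\in S\mid G)\,\Cov\big((\bI-\bH)\chi\mid G,\sigma\in S\big)\preceq(\bI-\bH)\Sigma(\bI-\bH).
\end{align}
The covariance of a sum of two vectors is at most twice the sum of their covariances. Together with (\ref{eqn_resid}), these bounds give
\begin{align}
\E\|\Cov(\chi\mid G,\cS)\|_\op\le2\epsilon+4\kappa\epsilon+o(1).
\end{align}
This covariance has trace at most one, so its squared Hilbert--Schmidt norm is at most its operator norm. That squared norm is the normalized sum in (\ref{eqn_pure}). The number $\kappa$ does not depend on $\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly with $n$ completes the proof. \qed

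\section{Proof of Theorem~\ref{thm_lower}(a)}
\label{app_lower}

We identify a graph with its set of edges, and write $\bone_S$ for the symmetric indicator matrix of a set $S$ of pairs. A \emph{$\beta$-subset} of a set contains each of its elements independently with probability $\beta$.

\emph{The prior.} Define
\begin{align}
r=\lceil m^{1/4}\rceil,\qquad\beta=\frac1{4r},\qquad\bar m=2m(1-\beta)^r,\qquad\ell_a=\bar m+8r\Big(a-\frac r2\Big)\quad(1\le a\le r).
\end{align}
List $a$ consists of $B_a=1+\lceil(1-\beta)^{-\ell_a}\rceil$ independent $\beta$-subsets of the $N$ pairs. The lists are independent, and together they form the \emph{codebook}. From each list choose one \emph{true} set, uniformly and independently. Let $\bP_{ij}=0$ on the union of the true sets and $\bP_{ij}=2\rho$ on all other pairs.

Call the codebook \emph{admissible} if all its sets have size at most $2\beta N$. By the Chernoff bound, this fails with probability at most $\sum_aB_ae^{-\beta N/3}$. This tends to zero, because $\log\sum_aB_a=O(\beta m)$ and $m=o(N)$. For an admissible codebook the true sets cover at most $N/2$ pairs, so every choice of true sets satisfies (\ref{eqn_class}). We first average over the codebook and fix it at the end.

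\emph{The statistic.} Let $a=a(G)$ minimize $\big||G|-\ell_a\big|$, with ties broken by index. A set in list $a$ \emph{survives} if it contains no edge of $G$. The true set always survives. If exactly two sets survive, let $S_1$ be the one that comes first in the list and put $f=(2\beta)^{-1/2}\bone_{S_1}$. Otherwise put $f=0$. For an admissible codebook, $\|f\|\le1$.

\emph{Two sets survive with constant probability.} Averaged over the codebook, $|G|$ is binomial with mean $\bar m$ and variance at most $2m$. With probability at least $7/8$ it lies within $4r^2$ of $\bar m$, and then $\big||G|-\ell_a\big|\le8r$.

The false sets are independent of $G$ and of the true sets. Each survives with probability $(1-\beta)^{|G|}$, which is $o(1)$ on this event. The number of false survivors in list $a$ is thus conditionally binomial, with mean between $(1-\beta)^{8r}\ge e^{-3}$ and $2(1-\beta)^{-8r}\le2e^3$. It equals one with conditional probability at least $c$.

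\emph{The two survivors have comparable likelihoods.} Let $U$ be the union of the true sets from the lists other than $a$. With probability $1-o(1)$, at least $N/2$ pairs lie outside $U\cup G$. Condition on such $G$ and $U$, and on there being exactly one false survivor.

The true set $S$ and the false survivor $S'$ are then independent. On the pairs outside $U\cup G$, the set $S'$ is a $\beta$-subset. By Bayes' rule, $S$ is a $\beta'$-subset there, with
\begin{align}
\beta'=\frac\beta{1-2\rho+2\rho\beta},\qquad0\le\beta'-\beta\le4\rho\beta .
\end{align}
Hence $\Delta=|S\setminus U|-|S'\setminus U|$ has mean in $[0,4N\rho\beta]$ and variance at most $3N\beta$. The assumption $\rho\le m^{-3/4}$ gives $4N\rho^2\beta=m\rho/r\le1$, so $\E(2\rho\Delta)^2\le7$. Also $\beta N\to\infty$. By Chebyshev's inequality, with conditional probability at least $1/2$,
\begin{align}
\label{eqn_good}
|2\rho\Delta|\le10,\qquad|S\setminus(U\cup S')|\ge\frac{\beta N}4,\qquad|S'\setminus(U\cup S)|\ge\frac{\beta N}4 .
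\end{align}

Let $\mathcal F$ be generated by the codebook, $G$, and the indices of the true sets in the lists other than $a(G)$. Let $\mathcal E$ be the event that the codebook is admissible, exactly two sets survive, and (\ref{eqn_good}) holds. We have shown that $\Pr(\mathcal E)\ge c$. The conditions are symmetric in the two survivors, so $\mathcal E$ is $\mathcal F$-measurable.

Given $\mathcal F$, a survivor $S$ has likelihood $(2\rho)^{|G|}(1-2\rho)^{N-|U\cup S|-|G|}$, and every other set in the list has likelihood zero. On $\mathcal E$ the odds between the two survivors are $(1-2\rho)^{\pm\Delta}\in[e^{-20},e^{20}]$.

\emph{The variance.} If $S_1$ is the true set, then $\ip fW=0$. If the other survivor is true, (\ref{eqn_good}) gives $\ip fW\ge c\sqrt\beta$. Therefore $\Var(\ip fW\mid\mathcal F)\ge c\beta$ on $\mathcal E$. Conditioning on less information can only increase the expected variance, so
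\begin{align}
\E\Big[\bone_{\{\text{admissible}\}}\Var\big(\ip fW\mid\text{codebook},G\big)\Big]\ge c\beta .
\end{align}
Some admissible codebook therefore satisfies (\ref{eqn_lower}). With that codebook fixed, the choice of true sets is a prior on (\ref{eqn_class}), and $f$ is a deterministic function of $G$.

Finally, $\E\|\bC_F\|_\HS^2\ge(\E\ip f{\bC_Ff})^2\ge c\,m^{-1/2}$. Since $\eta\le2m^{-1/2}$ in the present range, both bounds are sharp. \qed

\section{Proof of Theorem~\ref{thm_lower}(b)}
\label{app_calls}

The upper bound is Theorem~\ref{thm_est}. The algorithm in Appendix~\ref{app_lower} is the same for every $\bP$ in the support of the prior, so calls to it reveal nothing about $\bP$. Hence $\mathcal R(T)\ge c\,m^{-1/4}$ for all $T$. It remains to show that $\mathcal R(T)\ge c/T$ when $T\le m^{1/4}$.

Let $\beta=1/(16T)$. Draw $G$ as an Erd\H{o}s--R\'enyi graph with edge probability $2\rho$. Then draw independent $\beta$-subsets $S_1,\ldots,S_{4T}$ of its non-edges. Conditionally on these sets, the edges of $G$ are independent. Their probabilities are zero on $\bigcup_jS_j$, and on all other pairs they are
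\begin{align}
\bP_{ij}=\frac{2\rho}{2\rho+(1-2\rho)(1-\beta)^{4T}}\in[2\rho,3\rho].
\end{align}
With probability $1-o(1)$ the union has at most $N/2$ pairs, and then $\bP$ satisfies (\ref{eqn_class}).

The sets also define the algorithm. On any input graph, it tosses a fair coin and draws a uniform index $j\in[4T]$. On heads it takes $S=S_j$. On tails it takes a fresh $\beta$-subset $S$ of the non-edges of its input. It returns $(2\beta)^{-1/2}\bone_S$ if $|S|\le2\beta N$, and zero otherwise.

Give the estimator in advance all the randomness of its $T$ calls, together with the sets $S_j$ whose indices those calls draw. It can then simulate every call. With probability at least $3/4$, the index drawn in the original run on $G$ differs from these $T$ indices. Condition on this event, which is independent of the original coin.

Given $G$ and everything revealed, the set used in the original run is a $\beta$-subset of the non-edges of $G$ on heads and on tails alike. The estimate therefore has the same distribution in the two cases. On heads, $\ip fW=0$. On tails, with probability $1-o(1)$, we have $|S|\le2\beta N$ and $|S\setminus\bigcup_jS_j|\ge\beta N/4$, because $\beta N\to\infty$. In that case $\ip fW\ge c\sqrt\beta$.

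The error is thus at least $c\sqrt\beta/2$ with probability at least $3/8-o(1)$. This remains true after discarding the sets for which (\ref{eqn_class}) fails. Some fixed choice of the sets then gives a matrix $\bP$ satisfying (\ref{eqn_class}) and an algorithm for which the mean squared error is at least $c/T$. \qed

\end{document}
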